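\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\diag}{\mathrm{diag}}

\title{\LARGE A Short Proof of Incremental Learning in\\
Overparameterized Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Started near the origin, gradient flow (GF) on symmetric matrix factorization passes close to each best low-rank approximation of its target, in order of increasing rank. Min and Vidal made this statement quantitative for every full-rank initialization by solving a matrix Riccati equation and estimating the blocks of its solution. In this paper, we prove their theorem without solving the equation or partitioning any matrix. Discarding two positive semi-definite squares shows that the deviation from a low-rank approximation lies, at all times, between two solutions of the dynamics linearized there. The theorem follows by taking norms, with the original hypotheses and time intervals and an error at least sixteen times smaller.
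\end{abstract}

\section{Introduction}
Why does a model with many more parameters than it needs learn simple things first? A common explanation is the \emph{implicit bias} of the training algorithm~\cite{vardi}. When the initial weights are small, this bias often takes the form of \emph{incremental learning}: the components of the target enter the model one after another, so that stopping early returns a model of low complexity. Matrix factorization is the standard setting for studying this behavior~\cite{saxe,gunasekar}. There, the components are the singular components of a target matrix, and complexity means rank.

One line of work chooses an initialization aligned with the target, which splits training into \emph{scalar dynamics}~\cite{saxe,gidel,chou}. A second line treats unaligned initializations by \emph{trajectory analysis}, following the signal and error parts of the iterates through several phases~\cite{stoger,jiang,jin}. It reaches discrete time and matrix sensing, at the price of long arguments.

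For gradient flow on symmetric factorization, Min and Vidal~\cite[Theorem 4]{mv} obtained a fully explicit result under any full-rank initialization. It gives a sufficient initialization scale and, for every $k$, a time interval on which the model is within $\varepsilon$ of the best rank-$k$ approximation of the target. Their proof, the only one of this theorem that we know of, starts from the \emph{closed-form solution} of a Riccati equation. It inverts a block matrix through a Schur complement and then estimates three blocks, using eigenvalue interlacing and a perturbation bound for inverses. In a related asymptotic study of quadratic networks, Ben Arous, Erdogdu, Vural and Wu~\cite{bevw} use the \emph{monotonicity} of the Riccati flow in its initial condition to compare it with decoupled flows. That route also avoids much block algebra, but one still has to establish monotonicity, solve the nonlinear comparison flows, and estimate them coordinate by coordinate.

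In this paper, we derive the theorem of Min and Vidal from three matrix identities, \eqref{eq_E}--\eqref{eq_square} below, each checked by expanding products. The only differential equation that we solve is linear and homogeneous with constant coefficients. The ideas behind these identities are classical. Bellman~\cite{bellman} and Aoki~\cite{aoki} bounded Riccati solutions from both sides by guessing a matrix and solving associated linear equations, and McClamroch~\cite{mcclamroch} explained their bounds by duality. That the inverse of the factorized model has linear dynamics is also known; see Ye and Du~\cite[Appendix B]{yedu}, who also work with the equation for the deviation from the full target. Our contribution is the observation that, if the guess is the rank-$k$ approximation itself, both bounds obey the same linear equation and are already accurate enough to give the whole theorem.

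Section~\ref{sec_prelim} sets up the dynamics and proves the two-sided bound. Section~\ref{sec_main} deduces incremental learning from it and comments on other settings, and Section~\ref{sec_conclusion} concludes.

\emph{Notations}: The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semi-definite, and $P\succ0$ means that $P$ is positive definite.

\section{Preliminaries: Gradient Flow and Its Equilibria}\label{sec_prelim}
Given an $n\times n$ \emph{target matrix} $Y\succeq0$, consider the loss $\mathcal{L}(U)=\frac14\|Y-UU^\top\|_F^2$ on $\mathbb{R}^{n\times r}$ and its gradient flow
\begin{equation}
    \dot U=(Y-UU^\top)U,\quad U(0)=U_0\,.\label{eq_gf}
\end{equation}
The loss is non-increasing along \eqref{eq_gf} and has bounded sublevel sets, so $U(t)$ exists for all $t\geq0$. The factorized model $W:=UU^\top$ is the unique solution of the Riccati equation
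\begin{equation}
    \dot W=YW+WY-2W^2,\quad W(0)=W_0:=U_0U_0^\top.\label{eq_ric}
\end{equation}
Since $U$ solves the linear system $\dot U=(Y-W(t))U$, its rank is constant. Hence $W_0\succ0$ implies $W(t)\succ0$ for all $t\geq0$.

\subsection{Two-sided bound around an equilibrium}
A symmetric matrix $A$ with $YA=AY=A^2$ is an equilibrium of \eqref{eq_ric}. With $B:=Y-2A$, the linearization at $A$ is $\dot X=BX+XB$, whose solutions are $X(t)=e^{tB}X(0)e^{tB}$. Two of these solutions enclose $W-A$, however far from $A$ the flow starts.

\begin{proposition}\label{prop_bound}
    Let $A\succeq0$ satisfy $YA=AY=A^2$, and let $B=Y-2A$. If $W_0\succ0$, then for all $t\geq0$,
    \begin{equation}
        -e^{tB}AW_0^{-1}Ae^{tB}\preceq W(t)-A\preceq e^{tB}W_0e^{tB}.\label{eq_sandwich}
    \end{equation}
\end{proposition}
\begin{proof}
    \textbf{Upper bound}: Let $E:=W-A$. Substituting $W=A+E$ in \eqref{eq_ric} gives
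    \begin{equation}
        \dot E=BE+EB-2E^2.\label{eq_E}
    \end{equation}
    Thus $e^{-tB}Ee^{-tB}$ has derivative $-2e^{-tB}E^2e^{-tB}\preceq0$. Its initial value is $W_0-A\preceq W_0$, so $E(t)\preceq e^{tB}W_0e^{tB}$.

    \noindent
    \textbf{Lower bound}: Let $F:=AW^{-1}A-A$. By \eqref{eq_ric} and $BA=AB=-A^2$,
    \begin{align}
        \dot F&=-AW^{-1}\dot WW^{-1}A\nonumber\\
        &=2A^2-A^2W^{-1}A-AW^{-1}A^2=BF+FB.\label{eq_F}
    \end{align}
    Thus $F(t)=e^{tB}F(0)e^{tB}\preceq e^{tB}AW_0^{-1}Ae^{tB}$. Finally, $E\succeq-F$ because
    \begin{equation}
        E+F=(W-A)W^{-1}(W-A)\succeq0\,.\label{eq_square}
    \end{equation}
    This proves \eqref{eq_sandwich}.
\end{proof}

\subsection{Additional settings}
We work in the setting of~\cite{mv}.
\begin{itemize}
    \item The target has rank $K\geq1$, and $Y=\Phi\,\diag(\sigma_1,\dots,\sigma_n)\Phi^\top$ with $\Phi$ orthogonal and $\sigma_1\geq\dots\geq\sigma_n$. We set $\sigma_{K+1}=0$, also when $K=n$. For $1\leq k\leq K$, the truncation
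    \[
        \hat Y_k:=\Phi\,\diag(\sigma_1,\dots,\sigma_k,0,\dots,0)\Phi^\top
    \]
    is a best rank-$k$ approximation of $Y$ in Frobenius norm, and the only one if $\sigma_k>\sigma_{k+1}$.
    \item The initialization is $U_0=\alpha^{1/2}\bar U_0$, with a \emph{scale} $\alpha>0$ and a \emph{shape} $\bar U_0$ for which $V:=(\Phi^\top\bar U_0\bar U_0^\top\Phi)^{-1}$ exists. With $M:=\max\{\|V\|,\|V^{-1}\|\}\geq1$, we have
    \begin{equation}
        \|W_0\|\leq\alpha M,\qquad\|W_0^{-1}\|\leq M/\alpha\,.\label{eq_init}
    \end{equation}
\end{itemize}

\section{Main results: Incremental Learning from the Two-sided Bound}\label{sec_main}
We first read Proposition~\ref{prop_bound} in the decoupled case, as an illustration only. We then prove the theorem for general initialization and remark on what else the argument gives.

\subsection{Illustration under spectral initialization}
If $\Phi^\top W_0\Phi$ is diagonal, then so is $\Phi^\top W(t)\Phi$, and each diagonal entry follows $\dot w=2w(\sigma-w)$ for an eigenvalue $\sigma$ of $Y$. At the equilibria $0$ and $\sigma$, the scalar case of \eqref{eq_sandwich} gives
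\[
    w(t)\leq w(0)e^{2\sigma t},\qquad \sigma-w(t)\leq\frac{\sigma^2}{w(0)}e^{-2\sigma t}.
\]
For $\sigma>0$ and $w(0)$ of order $\alpha$, the first inequality keeps the component small until about time $\frac1{2\sigma}\log\frac1\alpha$, and the second forces it to be learned soon afterwards. The choice $A=\hat Y_k$ applies the second mechanism to the top $k$ components and the first to the others, all at once and with no need for decoupling.

\subsection{Incremental learning under general initialization}
The following is \cite[Theorem 4]{mv}, with its error bound $\varepsilon$ improved to $\varepsilon/(16M)$.

\begin{theorem}[Incremental learning]\label{thm_main}
    Assume that $\sigma_1>\dots>\sigma_K$ and that $\bar U_0\bar U_0^\top$ is invertible. For $0<\varepsilon\leq\min\{\sigma_K,1\}$, put $c_\varepsilon=\frac{\varepsilon}{16M^2}$ and $C_\varepsilon=\frac{16\sigma_1^2M^2}{\varepsilon}$. Let the scale satisfy $\alpha\leq c_\varepsilon/M$ and
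    \begin{equation}
        \frac{\log(c_\varepsilon/\alpha)}{\log(C_\varepsilon/\alpha)}>\frac{\sigma_{k+1}}{\sigma_k},\quad\forall\,1\leq k\leq K-1\,.\label{eq_gap}
    \end{equation}
    Then for every $1\leq k\leq K$, the interval
    \begin{equation}
        \mathcal I_k:=\left[\frac1{2\sigma_k}\log\frac{C_\varepsilon}\alpha,\ \frac1{2\sigma_{k+1}}\log\frac{c_\varepsilon}\alpha\right],\label{eq_int}
    \end{equation}
    which is unbounded on the right for $k=K$, is non-empty, and
    \begin{equation}
        \|W(t)-\hat Y_k\|\leq\frac{\varepsilon}{16M}\leq\varepsilon,\quad\forall t\in\mathcal I_k\,.\label{eq_goal}
    \end{equation}
\end{theorem}
\begin{proof}
    \textbf{Taking norms}: Apply Proposition~\ref{prop_bound} to $A=\hat Y_k$, for which
    \[
        B=\Phi\,\diag(-\sigma_1,\dots,-\sigma_k,\sigma_{k+1},\dots,\sigma_n)\Phi^\top.
    \]
    For $t\geq0$ we have $\|e^{tB}\|\leq e^{\sigma_{k+1}t}$ and $\|e^{tB}A\|\leq\sigma_1e^{-\sigma_kt}$. Therefore \eqref{eq_sandwich} yields
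    \begin{multline}
        \|W(t)-\hat Y_k\|\\
        \leq\max\left\{\|W_0\|e^{2\sigma_{k+1}t},\ \sigma_1^2\|W_0^{-1}\|e^{-2\sigma_kt}\right\}.\label{eq_all_time}
    \end{multline}

    \noindent
    \textbf{Inserting the intervals}: Since $M\geq1$ and $\varepsilon\leq\sigma_1$, we have $\alpha\leq c_\varepsilon<C_\varepsilon$. Hence the left endpoint of $\mathcal I_k$ is positive, and for $k<K$ condition \eqref{eq_gap} says that it is smaller than the right endpoint. For $t\in\mathcal I_k$ we have $e^{-2\sigma_kt}\leq\alpha/C_\varepsilon$ and $e^{2\sigma_{k+1}t}\leq c_\varepsilon/\alpha$; when $k=K$, the latter is just $\alpha\leq c_\varepsilon$. By \eqref{eq_init} and \eqref{eq_all_time},
    \[
        \|W(t)-\hat Y_k\|\leq\max\left\{Mc_\varepsilon,\frac{\sigma_1^2M}{C_\varepsilon}\right\}=\frac\varepsilon{16M}\,.\qedhere
    \]
\end{proof}

The two terms of \eqref{eq_all_time} account for the two endpoints of $\mathcal I_k$. The shortfall of $W$ relative to $\hat Y_k$ is bounded by a quantity that starts at order $1/\alpha$ and decays at rate $2\sigma_k$. The excess is bounded by one that starts at order $\alpha$ and grows at rate $2\sigma_{k+1}$. If $\sigma_k>\sigma_{k+1}$ and $\alpha$ is small, the first becomes negligible before the second becomes visible. The coupling between learned and unlearned directions needs no estimate of its own, because \eqref{eq_sandwich} bounds the entire quadratic form of $W-\hat Y_k$.

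\subsection{Remarks on other settings}
\subsubsection{Longer intervals and repeated singular values}
Inequality \eqref{eq_all_time} holds for every $W_0\succ0$ and $t\geq0$, whether or not the $\sigma_i$ are distinct. For any $\varepsilon>0$, it gives an error of at most $\varepsilon$ at all non-negative times in \eqref{eq_int} with the better constants $c_\varepsilon=\varepsilon/\|V^{-1}\|$ and $C_\varepsilon=\sigma_1^2\|V\|/\varepsilon$, provided that $\alpha\leq c_\varepsilon$. For a given $k$, the single gap $\sigma_k>\sigma_{k+1}$ makes this interval non-empty for all small $\alpha$.

\subsubsection{Indefinite targets}
Proposition~\ref{prop_bound} does not use $Y\succeq0$. Let $Y$ be any symmetric matrix, with eigenvalues $\lambda_1\geq\dots\geq\lambda_n$ and $\lambda_k>0$, and define $\hat Y_k$ from $\sigma_i:=\max\{\lambda_i,0\}$. The bounds on $\|e^{tB}\|$ and $\|e^{tB}A\|$ remain true, and therefore so does \eqref{eq_all_time}.

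\subsubsection{Rank-deficient initialization}
The proof of the upper bound in \eqref{eq_sandwich} is valid for every $W_0\succeq0$. The lower bound needs $W_0$ to be invertible, as does \cite[Theorem 4]{mv}, and we make no claim about it in the singular case.

\section{Conclusion}\label{sec_conclusion}
We have shown that incremental learning in overparameterized symmetric matrix factorization follows from the linearizations of the flow at the truncations of the target. Each linearization bounds the nonlinear flow from both sides for all time, because the two terms that it omits, $2E^2$ and $EW^{-1}E$, are positive semi-definite. It would be interesting to find inequalities of the same kind for gradient descent with a finite step size and for unbalanced asymmetric factorization, where an argument that needs no explicit solution would be especially useful.

\begin{thebibliography}{99}
\bibitem{vardi} G.~Vardi, ``On the implicit bias in deep-learning algorithms,'' \emph{Commun. ACM}, vol.~66, no.~6, pp.~86--93, 2023.

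\bibitem{saxe} A.~M. Saxe, J.~L. McClelland, and S.~Ganguli, ``Exact solutions to the nonlinear dynamics of learning in deep linear neural networks,'' in \emph{ICLR}, 2014.

\bibitem{gunasekar} S.~Gunasekar, B.~Woodworth, S.~Bhojanapalli, B.~Neyshabur, and N.~Srebro, ``Implicit regularization in matrix factorization,'' in \emph{NeurIPS}, 2017.

\bibitem{gidel} G.~Gidel, F.~Bach, and S.~Lacoste-Julien, ``Implicit regularization of discrete gradient dynamics in linear neural networks,'' in \emph{NeurIPS}, 2019.

\bibitem{chou} H.-H. Chou, C.~Gieshoff, J.~Maly, and H.~Rauhut, ``Gradient descent for deep matrix factorization: Dynamics and implicit bias towards low rank,'' arXiv:2011.13772, 2020.

\bibitem{stoger} D.~St\"oger and M.~Soltanolkotabi, ``Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction,'' in \emph{NeurIPS}, 2021.

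\bibitem{jiang} L.~Jiang, Y.~Chen, and L.~Ding, ``Algorithmic regularization in model-free overparametrized asymmetric matrix factorization,'' arXiv:2203.02839, 2022.

\bibitem{jin} J.~Jin, Z.~Li, K.~Lyu, S.~S. Du, and J.~D. Lee, ``Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing,'' in \emph{ICML}, 2023.

\bibitem{mv} H.~Min and R.~Vidal, ``Understanding incremental learning with closed-form solution to gradient flow on overparamerterized matrix factorization,'' arXiv:2508.20344, 2025.

\bibitem{bevw} G.~Ben~Arous, M.~A. Erdogdu, N.~M. Vural, and D.~Wu, ``Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws,'' arXiv:2508.03688, 2025.

\bibitem{bellman} R.~Bellman, ``Upper and lower bounds for the solutions of the matrix Riccati equation,'' \emph{J. Math. Anal. Appl.}, vol.~17, 1967.

\bibitem{aoki} M.~Aoki, ``Note on aggregation and bounds for the solution of the matrix Riccati equations,'' \emph{J. Math. Anal. Appl.}, vol.~21, 1968.

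\bibitem{mcclamroch} N.~H. McClamroch, ``Duality and bounds for the matrix Riccati equation,'' \emph{J. Math. Anal. Appl.}, vol.~25, pp.~622--627, 1969.

\bibitem{yedu} T.~Ye and S.~S. Du, ``Global convergence of gradient descent for asymmetric low-rank matrix factorization,'' arXiv:2106.14289, 2021.
\end{thebibliography}

\end{document}
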